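# The Exact Price of Convergence in Vacillatory Function Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzdin and Podnieks proved that a function learner which ends up vacillating among finitely many correct programs can be replaced by one which converges to a single program. Case, Jain and Sharma showed that the replacement can cost extra mind changes, and asked what happens under more comprehensive complexity measures. We answer this question by finding the exact cost in examples.

Suppose a learner reaches its set of final programs after $t(n)$ examples on functions of program length $n$. Then, in the worst case, convergence to one program takes $t(t(n))$ examples, and reducing the number of final programs to $d$ takes the fractional iterate of $t$ of order $1+1/d$. This holds, up to additive constants in the arguments, for every strictly increasing recursive $t$ and every anomaly bound. For learners succeeding with probability $p$, the number $d$ is replaced by $\lfloor d/p\rfloor$. The same law governs the exponent of polynomial total running time. If one counts only the examples up to the last non-final conjecture, the exact cost is instead the busy beaver function or, for unbounded vacillation, the busy beaver function relative to the halting problem.

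CR Classification Number: I.2.6 (Learning – Induction).

## 1 Introduction

Let $N$ be the set of natural numbers. The objects to be learned are recursive functions $f:N\to\{0,1\}$, so each example carries one bit. We write $f[s]$ for the string of the first $s$ values of $f$.

A *learning machine* $\mathbf M$ computes from each finite string a program or the symbol ?, and never returns to ? after conjecturing a program. We call $\mathbf M(f[s])$ its output at *time* $s$. The programs it outputs infinitely often on $f$ are its *final* programs. In **Ex**-identification (Gold (1967)) the outputs must converge to one program for $f$. In **Fex**-identification there must be only finitely many distinct outputs, and all final programs must compute $f$. Barzdin and Podnieks (1973) proved that the two criteria have the same power, and Case and Smith (1983) extended this to programs with anomalies. For languages learned from positive data, on the other hand, every additional final grammar helps (Case (1999)).

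Case, Jain and Sharma (1995) observed that the translation from **Fex** to **Ex** appears to slow the learner down. They confirmed this for a refined count of mind changes which, without anomalies, at most doubles when vacillation is removed. They left open whether vacillation has any effect under more comprehensive measures, such as the number of examples read (Wiehagen (1986)) or the total computation performed (Daley and Smith (1986)) before convergence. To our knowledge the question has remained open. We show that there is an effect, and we determine its size.

The definitions of Case, Jain and Sharma suggest two moments at which a vacillating machine has finished. Suppose, for example, that at times $0,1,2,\ldots$ it outputs

$$?,\ q_1,\ q_2,\ q_2,\ q_2,\ q_3,\ q_2,\ q_3,\ \ldots, \tag{A}$$

and goes on alternating between $q_2$ and $q_3$. From time 2, its *stabilizing point*, it outputs only final programs. By time 5, its *convergence point*, it has also exhibited all of them. The convergence point is the time at which the candidate sets of Case, Jain and Sharma can stop changing (Proposition 5).

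We bound both points in terms of the length $n$ of a shortest program for $f$. Bounds depending on the index of the target have long been studied for mind changes; see Freivalds, Barzdin and Podnieks (1991).

Let $\mathbf{Conv}_b[t]$ consist of the classes learnable with at most $b$ final programs and convergence point at most $t(n+O(1))$. Our main result, Theorem 15, gives, for $d<b$,

$$\mathbf{Conv}_b[t]\subseteq\mathbf{Conv}_d[T]\iff T\succeq t^{[1+1/d]}. \tag{B}$$

The right side says that $T\circ t^{-1}$, iterated $d$ times, reaches $t$ (Definition 7). For $d=1$ the threshold is $t\circ t$. For polynomial bounds,

$$\mathbf{Conv}_b[n^\alpha]\subseteq\mathbf{Conv}_d[n^\beta]\iff\beta\ge\alpha^{1+1/d}. \tag{C}$$

Thus whatever can be learned from $n^4$ examples with three final programs can be learned from $n^8$ examples with two, and from $n^{16}$ with one. Neither exponent can be lowered. So the Barzdin–Podnieks theorem survives for the polynomial bounds taken together. Yet under any one bound $t$ with $t(n)-n$ unbounded, every additional final program increases learning power (Corollary 17).

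Theorem 15 also covers anomalies and probabilistic simulators, for which only $\lfloor d/p\rfloor$ matters. This parallels Pitt's (1989) correspondence between success probability and team size. Corollary 19 carries the critical exponent in (C) over to total running time.

For the stabilizing point the cost is far greater. Some class is learnable with $d+1$ final programs and a linear stabilizing point, but admits no recursive bound with $d$ final programs. Theorem 20 gives the exact cost here as well. Proposition 23 shows that the cost becomes recursive again when the final programs have nearly minimal size.

## 2 Preliminaries

For recursion theory we follow Rogers (1967). $N^+$ is the set of positive integers and $K$ is the halting problem. The symbol $*$ means "finite" and is larger than every number. We write $\eta=^a f$ if the partial function $\eta$ is undefined or differs from $f$ on at most $a$ arguments. Throughout, $a\in N\cup\{*\}$, $b\in N^+\cup\{*\}$, $d,k\in N^+$, and $0<p\le1$.

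Programs are binary strings, and $|q|$ is the length of $q$. Let $\psi_0,\psi_1,\ldots$ be an acceptable numbering of the partial recursive functions of a string and a number. Put $\varphi_{1^i0x}(y)=\psi_i(x,y)$, and let strings containing no 0 compute the empty function. This system is optimal in the sense of Schnorr (1974), because

$$\text{for each partial recursive }\psi\text{ there is a string }\pi\text{ with }\varphi_{\pi x}=\psi(x,\cdot)\text{ for all }x. \tag{D}$$

The system $\varphi^A$ with oracle $A$ is defined in the same way. Let

$$\|f\|_a=\min\{|q| : \varphi_q=^a f\},\qquad \|f\|=\|f\|_0 .$$

Then $\|f\|_*\le\|f\|_a\le\|f\|$. We often use the basic fact of the incompressibility method (Li and Vitányi (2008)): fewer than $2^m$ programs have length less than $m$.

**Definition 1** $\mathbf M$ $\mathbf{Fex}^a_b$-*identifies* $f$ if it has finitely many distinct outputs on $f$, it has at least one and at most $b$ final programs, and $\varphi_q=^af$ for every final program $q$. $\mathbf{Fex}^a_b$ consists of the classes all of whose members are so identified by one machine. $\mathbf{Ex}^a$ is $\mathbf{Fex}^a_1$. A superscript 0 is omitted.

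**Theorem 2** (Barzdin and Podnieks (1973), Case and Smith (1983)) $\mathbf{Fex}^a_*=\mathbf{Ex}^a$.

**Definition 3** (cf. Pitt (1989)) A *probabilistic machine* $\mathbf L$ is an algorithm whose oracle is an infinite sequence $\omega$ of independent throws of a fair die with finitely many faces. For every $\omega$, $\mathbf L^\omega$ must halt on all strings and behave as a learning machine.

By compactness, the joint distribution of the outputs of $\mathbf L$ on finitely many given strings is rational and can be computed. Deterministic machines are a special case. Fix an effective list $\mathbf L_0,\mathbf L_1,\ldots$ of algorithms with dice, not all of them total, in which each probabilistic machine occurs infinitely often.

## 3 Convergence Time for Vacillatory Function Identification

### 3.1 Definitions

**Definition 4** Suppose $\mathbf M$ $\mathbf{Fex}^a_b$-identifies $f$, with set of final programs $F$.

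(1) The *stabilizing point* $\mathrm{stab}(\mathbf M,f)$ is the least $s$ such that all outputs at times $\ge s$ belong to $F$.

(2) The *convergence point* $\mathrm{conv}(\mathbf M,f)$ is the least $s\ge\mathrm{stab}(\mathbf M,f)$ such that each member of $F$ is output at some time $\le s$.

A program is *new* at the first time it is output. No program is new after the convergence point.

Part (1) comes from Definition 8 of Case, Jain and Sharma (1995), and part (2) corresponds to their Definition 11. There, a sequence $S_0,S_1,\ldots$ of sets of at most $b$ programs is *valid* if it converges to $F$, each $S_s$ contains the program output at time $s$ (if any), and no other program enters at time $s$.

**Proposition 5** *$\mathrm{conv}(\mathbf M,f)$ is the least $s$ such that some valid sequence is constant from $s$ on.*

Proof. If a valid sequence is constant from $s$ on, then $S_s=F$. So all of $F$ has been output by time $s$, and all outputs from time $s$ on lie in $F$.

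Conversely, let $s=\mathrm{conv}(\mathbf M,f)$ and $q=\mathbf M(f[s])$. For $i<s$, let $S_i$ consist of the current program, if any, and the members of $F-\{q\}$ output so far. For $i\ge s$, let $S_i=F$. This sequence is valid. ∎

**Definition 6** Let $t:N\to N$ be nondecreasing.

(1) $\mathcal S\in\mathbf{Conv}^a_b[t]$ if there are $\mathbf M$ and $c$ such that, for all $f\in\mathcal S$, $\mathbf M$ $\mathbf{Fex}^a_b$-identifies $f$ and $\mathrm{conv}(\mathbf M,f)\le t(\|f\|_a+c)$.

(2) $\mathcal S\in\mathbf{Conv}^a_b[t;p]$ if there are a probabilistic machine and a constant $c$ such that, for each $f\in\mathcal S$, the requirement in (1) is met with probability at least $p$.

Because of the constant $c$, these classes do not depend on the choice of optimal programming system.

*For the rest of Section 3, $t$ and $T$ are strictly increasing recursive functions.* Put

$$t^-(s)=\min\{n: t(n)\ge s\},\qquad h_c(s)=T(t^-(s)+c),$$

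and let $h_c^k$ be the $k$-fold iterate of $h_c$. The value $h_c(s)$ is nondecreasing in $c$ and in $s$. Since $t(n+c')\ge t(n)+c'$, we have $t^-(s+c')\le t^-(s)+c'$. Therefore

$$h_c^k(s+c')\le h_{c+c'}^k(s). \tag{E}$$

**Definition 7**

(1) $T\succeq t$ means $(\exists c)(\forall n)[T(n+c)\ge t(n)]$.

(2) $T\succeq t^{[1+1/k]}$ means $(\exists c)(\forall s)[h_c^k(s)\ge t(s)]$.

For instance, (2) holds if $T=g\circ t$, where $g$ is nondecreasing and its $k$-fold iterate is $t$. The definition does not require such a root $g$ to exist.

### 3.2 Simulation Results

If the last new program appears at time $\lambda$, the size of the target lies roughly between $t^-(\lambda)$ and $\lambda$. The following simulation covers this range with $k$ checkpoints.

**Theorem 8** *If $T\succeq t^{[1+1/k]}$, then $\mathbf{Conv}^a_*[t]\subseteq\mathbf{Conv}^a_k[T]$.*

Proof. Let $\mathbf M$ and $c_0$ witness $\mathcal S\in\mathbf{Conv}^a_*[t]$. For $f\in\mathcal S$, put $n=\|f\|_a+c_0$, and let $\lambda$ be the last time at which $\mathbf M$ outputs a new program on $f$. Any final program has the form $\mathbf M(x)$ with $|x|\le\lambda$. Applying (D) to $\psi(x,y)=\varphi_{\mathbf M(x)}(y)$, we obtain a constant $c_1$, independent of $f$, with

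$$\lambda\le t(n)\quad\text{and}\quad n\le\lambda+c_1. \tag{F}$$

By the hypothesis and (E), there is a $c$ such that $h=h_c$ satisfies $h^k(s)\ge t(s+c_1)$ for all $s$. Also $h(s)\ge s$, for otherwise monotonicity would give $h^k(s)<s\le t(s)$.

Define $\mathbf M'$ as follows. It outputs ? as long as $\mathbf M$ does. At any later time $s$, let $\lambda_s\le s$ be the latest time at which $\mathbf M$ has output a new program. $\mathbf M'$ copies $\mathbf M(f[s])$ if

(i) $s=\lambda_s$, or

(ii) $\mathbf M(f[s])=\mathbf M(f[h^j(\lambda_s)])$ for some $j$ with $1\le j\le k$ and $h^j(\lambda_s)\le s$.

Otherwise it repeats its previous output.

Fix $f\in\mathcal S$, and let $F$ be the set of final programs of $\mathbf M$ on $f$. Put $\tau_j=h^j(\lambda)$ for $0\le j\le k$, and $Q=\{\mathbf M(f[\tau_j]):1\le j\le k\}$. By (F), $\tau_0\le t(n)\le\tau_k$. Let $j\ge1$ be least with $\tau_j\ge t(n)$. Then $\tau_{j-1}\le t(n)$, so

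$$\mathrm{conv}(\mathbf M,f)\le t(n)\le\tau_j\le h(t(n))=T(n+c).$$

At time $\tau_j$, $\mathbf M'$ outputs a member of $F\cap Q$. Afterwards only (ii) can apply, so all its later outputs lie in $F\cap Q$. Each member of $F\cap Q$ is output by $\mathbf M'$ infinitely often, by (ii), and was output by $\mathbf M'$ by time $\lambda$, by (i). Hence $\mathbf M'$ $\mathbf{Fex}^a_k$-identifies $f$, and $\mathrm{conv}(\mathbf M',f)\le\tau_j\le T(\|f\|_a+c_0+c)$. ∎

The next simulation uses the least-recently-used rule from paging (see Sleator and Tarjan (1985)).

**Theorem 9** *If $d\le k$, then $\mathbf{Conv}^a_k[T]\subseteq\mathbf{Conv}^a_d[T;d/k]$.*

Proof. Given $\mathbf M$, maintain $k$ slots, numbered modulo $k$. When $\mathbf M$ outputs a program that is in no slot, put it in an empty slot. If there is none, let it replace the stored program that was output least recently.

The probabilistic machine chooses $i$ uniformly modulo $k$, once, and *owns* slots $i,\ldots,i+d-1$. It copies the output of $\mathbf M$ if that output is new or now lies in an owned slot. Otherwise it repeats its previous output, initially ?.

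Suppose $\mathbf M$ $\mathbf{Fex}^a_k$-identifies $f$, and let $s=\mathrm{conv}(\mathbf M,f)$. A program output at a time $\ge s$ is never replaced afterwards. Otherwise $k$ other programs would have been output after it, giving $k+1$ final programs. So from time $s$ on, each final program lies in one fixed slot whenever it is output, and these slots are distinct.

With probability $d/k$, the slot of $\mathbf M(f[s])$ is owned. In that case, from time $s$ on, the machine outputs exactly the final programs with owned slots, each infinitely often. There are at most $d$ of these, and each was copied when new, hence by time $s$. So the machine $\mathbf{Fex}^a_d$-identifies $f$ with convergence point at most $s$. ∎

### 3.3 Separation Results

We first show that neither vacillation nor randomness can make up for missing data.

**Theorem 10** *If $T\not\succeq t$, then $\mathbf{Conv}^a_1[t]-\mathbf{Conv}^a_*[T;p]\ne\emptyset$.*

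Proof. Fix $r$ with $2^{-r}<p$. For each $e$, let $n_e$ be the least $n$ with $T(n+3e)<t(n)$. Then $t(n_e)>n_e+3e$, so $n_e\to\infty$. For $n=n_e>r$ and $v\in\{0,1\}^n$, let

$$f_{e,v}=1^e\,0^{\,t(n)-n-e}\,v\,v\,v\cdots .$$

Let $\mathcal S$ consist of those $f_{e,v}$ with $\|f_{e,v}\|_*\ge n_e-r$. A program for $f_{e,v}$ can be computed from its first $t(n_e)$ bits, so $\mathcal S\in\mathbf{Conv}^a_1[t]$.

Fix a large $e$, put $n=n_e$, and divide the $f_{e,v}$ into $2^{n-r}$ groups according to the first $n-r$ bits of $v$. Any two of these functions differ infinitely often, so a program computes a finite variant of at most one of them. By counting programs, some group lies entirely in $\mathcal S$. Its $2^r$ members agree on their first $t(n)-r$ bits.

Suppose $\mathbf L$ and $c$ witness $\mathcal S\in\mathbf{Conv}^a_*[T;p]$. By (D), $\|f_{e,v}\|\le n+e+O(1)$. So, for large $e$,

$$T(\|f_{e,v}\|_a+c)\le T(n+3e)-r<t(n)-r .$$

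Success on a member of the group thus requires the output at time $t(n)-r$ to compute a finite variant of that member. These $2^r$ events are disjoint, so one of them has probability less than $p$, a contradiction. ∎

We now come to the main separation. The functions will begin with a long string $u$, and their sizes will be governed by how far $u$ can be compressed. There will be $k+1$ possible sizes, each with its own deadline, and one run of a learner can be prepared for at most $d$ of them. For each $u$ we compute a size for which the learner is badly prepared. We then find a $u$ for which that is the true size.

**Theorem 11** *Suppose $T\succeq t$, $T\not\succeq t^{[1+1/k]}$, and $p>d/(k+1)$. Then $\mathbf{Conv}^a_{k+1}[t]-\mathbf{Conv}^a_d[T;p]\neq\emptyset$.*

Proof. Choose $r$ with

$$2^r\ge k+1\quad\text{and}\quad \frac d{k+1}+\frac k{2^r}<p. \tag{G}$$

A *letter* is a string of $r$ bits. A *node* is a nonempty sequence of at most $k+1$ letters. A *leaf* is a node $w=w_1\cdots w_{k+1}$, and $w|j$ denotes $w_1\cdots w_j$. An *$i$-line* is a set of $2^r$ leaves which agree except in their $i$-th letters.

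Choose $\rho$ and pairwise distinct strings of $\rho$ bits: a *command* $[x]$ for each node $x$, and two *blanks* $o_0,o_1$. Let $R$ be the concatenation of all the commands.

*Parameters.* Fix $c_0$ with $T(n+c_0)\ge t(n)$ for all $n$. Then $h_c(s)\ge s+c-c_0$ for $c\ge c_0$. We consider only those $e$ which are so large that

$$2e\ge|R|+1,\qquad 3e\ge c_0+2\rho,\qquad t^-(3e)\ge r.$$

Let $\ell=\ell_e$ be least with $h_{3e}^k(\ell+3e)<t(\ell)$. It exists by (E), since by hypothesis some $\ell$ has $h_{6e}^k(\ell)<t(\ell)$. Put

$$s_i=h_{3e}^i(\ell+3e)\quad(0\le i\le k+1),\qquad n_i=t^-(s_{i-1})\quad(1\le i\le k+1).$$

All these numbers are computable from $e$, which we mostly suppress in the notation. For $1\le i\le k+1$,

$$s_i=T(n_i+3e),\qquad s_{i-1}+2\rho\le s_i,\qquad s_{i-1}\le t(n_i),\qquad r\le n_i\le\ell. \tag{H}$$

The last inequality holds because $s_{i-1}\le s_k<t(\ell)$.

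*Functions.* For $u\in\{0,1\}^\ell$ and a leaf $w$, define a string $\sigma(u,w)$ as follows. It consists of the *header* $1^e0u$, followed by blocks of $\rho$ bits. The first blocks form $R$; together with the header they occupy at most $s_0$ bits. For $1\le j\le k+1$, the first block lying wholly beyond the first $s_{j-1}$ bits is $[w|j]$. All remaining blocks are $o_0$. The string ends at the first block boundary at which its length is at least $s_{k+1}$.

The block $[w|j]$ has been read by time $s_{j-1}+2\rho\le s_j$. The first $s_j$ bits of $\sigma(u,w)$ depend only on $u$ and $w|j$.

For $1\le i\le k+1$, let $f_{u,w,i}$ be $\sigma(u,w)$ followed by endless repetitions of

$$[w|i]\,[w|(i+1)]\cdots[w|(k+1)]\ \widehat{uw},$$

where $\widehat{uw}$ is $uw$ with each bit $y$ replaced by the blank $o_y$. For fixed $e$ and $i$, distinct pairs $(u,w)$ give functions which differ infinitely often.

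*Choice of a level.* Suppose $\mathbf L_e$ is a probabilistic machine. Given $u,w,\omega$, let $q_j$ be the output of $\mathbf L_e^\omega$ on the first $s_j$ bits of $\sigma(u,w)$, for $1\le j\le k+1$. Call $i$ *viable* if

$$q_i\notin\{q_1,\ldots,q_{i-1}\}\quad\text{and}\quad\mathrm{card}(\{q_i,\ldots,q_{k+1}\})\le d .$$

**Claim 12** *For each $u$ there are an $i$ and an $i$-line $\Lambda$ such that, for uniform $w\in\Lambda$ and random $\omega$, $i$ is viable with probability at most $d/(k+1)$.*

Proof. Fix $w$ and $\omega$. The outputs at viable indices are pairwise distinct. If $i$ is the least viable index, they all lie in $\{q_i,\ldots,q_{k+1}\}$. So at most $d$ indices are viable.

Hence, for a uniformly chosen leaf and random $\omega$, some $i$ is viable with probability at most $d/(k+1)$. The $i$-lines partition the leaves, so one of them is as required. ∎

Let $(i(u),\Lambda(u))$ be the first such pair. It is computable from $e$ and $u$ whenever $\mathbf L_e$ is a probabilistic machine.

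*The class and its learner.* By (D) there are programs $P(e,u,x)=\pi1^e0u[x]$, with $\pi$ fixed, which behave as follows.

> Compute $i(u)$ and $\Lambda(u)$. If $x=w|j$ for some $w\in\Lambda(u)$ and $j\ge i(u)$, compute $f_{u,w,i(u)}$. Otherwise diverge.

Such a $w$ is unique, because $x$ includes its $i(u)$-th letter.

The machine $\mathbf M$ reads a header $1^e0u$ with $|u|=\ell_e$ and cuts the rest of its input into blocks of $\rho$ bits. It outputs ? until it has read a command. From then on it outputs $P(e,u,x)$, where $[x]$ is the last command read.

Let $\mathcal S$ consist of the functions $f=f_{u,w,i(u)}$, for all $e$ under consideration such that $\mathbf L_e$ is a probabilistic machine, which satisfy

$$w\in\Lambda(u)\quad\text{and}\quad\|f\|_*\ge n_{i(u)}-r.$$

**Claim 13** $\mathcal S\in\mathbf{Conv}^a_{k+1}[t]$.

Proof. Let $f=f_{u,w,i}\in\mathcal S$, where $i=i(u)$. The final programs of $\mathbf M$ on $f$ are the $P(e,u,w|j)$ with $i\le j\le k+1$, and each computes $f$. All of them were output while $R$ was being read. From time $s_{i-1}+2\rho$ on, nothing else is output. So, by (H),

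$$\mathrm{conv}(\mathbf M,f)\le s_{i-1}+2\rho\le t(n_i+2\rho)\le t(\|f\|_a+r+2\rho).\qquad∎$$

**Claim 14** $\mathcal S\notin\mathbf{Conv}^a_d[T;p]$.

Proof. Suppose $\mathbf L$ and $c$ witness the contrary. Take a large $e$ with $\mathbf L_e=\mathbf L$. For some $i$, at least $2^\ell/(k+1)$ strings $u$ have $i(u)=i$. By (G) and (H), this number is at least $2^{n_i-r}$. Let $U$ consist of the lexicographically first $2^{n_i-r}$ such strings.

For $u\in U$ and $w\in\Lambda(u)$, the function $f_{u,w,i}$ can be computed from $1^e0$, the number $i$, the letter $w_i$, and the rank of $u$ in $U$. The last three take $r$, $r$ and $n_i-r$ bits. By (D),

$$\|f_{u,w,i}\|\le n_i+e+c_1, \tag{I}$$

where $c_1$ does not depend on $e$. We may assume that $2e\ge c+c_1$.

Fewer than $2^{n_i-r}$ programs are shorter than $n_i-r$, and each computes a finite variant of at most one of these functions. So we can fix $u\in U$ such that $f_w:=f_{u,w,i}$ belongs to $\mathcal S$ for *every* $w\in\Lambda(u)$.

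Suppose $\mathbf L^\omega$ succeeds on $f_w$ within its bound. By (H) and (I),

$$\mathrm{conv}(\mathbf L^\omega,f_w)\le T(n_i+e+c_1+c)\le s_i .$$

Thus $q_i,\ldots,q_{k+1}$ are final. At most $d$ of them are distinct, and $\varphi_{q_i}=^*f_w$. Consequently, either $i$ is viable, or one of $q_1,\ldots,q_{i-1}$ computes a finite variant of $f_w$.

Choose $w\in\Lambda(u)$ uniformly. The first alternative has probability at most $d/(k+1)$, by Claim 12. For fixed $\omega$, the outputs $q_1,\ldots,q_{i-1}$ do not depend on $w\in\Lambda(u)$, and each computes a finite variant of at most one $f_w$. So the second alternative has probability at most $k/2^r$. By (G), $\mathbf L$ succeeds on some $f_w\in\mathcal S$ with probability less than $p$, a contradiction. ∎

Claims 13 and 14 prove Theorem 11. ∎

The simulations and separations match.

**Theorem 15** *Let $k=\lfloor d/p\rfloor$.*

*(a) If $b\le k$, then $\mathbf{Conv}^a_b[t]\subseteq\mathbf{Conv}^a_d[T;p]$ iff $T\succeq t$.*

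*(b) If $b>k$, then $\mathbf{Conv}^a_b[t]\subseteq\mathbf{Conv}^a_d[T;p]$ iff $T\succeq t^{[1+1/k]}$.*

*With $k=d$, the same statements hold for the deterministic class $\mathbf{Conv}^a_d[T]$.*

Proof. We have $d\le k$ and $d/(k+1)<p\le d/k$. Under the stated conditions, $\mathbf{Conv}^a_b[t]\subseteq\mathbf{Conv}^a_k[T]$. This is immediate in (a), and follows from Theorem 8 in (b). It gives the deterministic inclusion, and Theorem 9 then gives the probabilistic one.

Suppose the stated condition fails. If $T\not\succeq t$, Theorem 10 refutes the inclusion. Otherwise we are in case (b), and Theorem 11 refutes it. Taking $p=1$ covers the deterministic class. ∎

We draw four corollaries.

**Corollary 16** *For $b\ge2$, $\mathbf{Conv}^a_b[t]\subseteq\mathbf{Conv}^a_1[T]$ iff $T\succeq t\circ t$.*

Proof. If $h_c(s)\ge t(s)$ for all $s$, then taking $s=t(n)$ gives $T(n+c)\ge t(t(n))$. Conversely, the latter inequality gives $h_c(s)\ge t(t(t^-(s)))\ge t(s)$. ∎

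**Corollary 17** *If $t(n)-n$ is unbounded, then*

$$\mathbf{Conv}^a_1[t]\subsetneq\mathbf{Conv}^a_2[t]\subsetneq\cdots\subsetneq\mathbf{Conv}^a_*[t].$$

*Otherwise all these classes coincide.*

Proof. For $T=t$ we have $h_c^k(s)=t(t^-(s)+kc)$. So $t\succeq t^{[1+1/k]}$ iff $s-t^-(s)$ is bounded, that is, iff $t(n)-n$ is bounded. ∎

**Corollary 18** *Let $\alpha,\beta\ge1$ be rational, and let $b>k=\lfloor d/p\rfloor$. With bounds rounded down, each of the inclusions*

$$\mathbf{Conv}^a_b[n^\alpha]\subseteq\mathbf{Conv}^a_d[n^\beta;p],\qquad \mathbf{Conv}^a_b[\alpha n]\subseteq\mathbf{Conv}^a_d[\beta n;p]$$

*holds iff $\beta\ge\alpha^{1+1/k}$. With $k=d$, the same is true for deterministic learners.*

Proof. In the first case, $h_1(s)\ge s^{\beta/\alpha}$ and $h_c(s)=O((s+1)^{\beta/\alpha})$. In the second, $h_1(s)\ge(\beta/\alpha)s$ and $h_c(s)\le(\beta/\alpha)s+O(1)$. In both cases Definition 7(2) is therefore equivalent to $(\beta/\alpha)^k\ge\alpha$. ∎

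The last corollary concerns total running time, in the spirit of Daley and Smith (1986). An *on-line* learning machine is a random access machine with logarithmic cost which requests $f(0),f(1),\ldots$ in order. Before each request it may write out one conjecture in full; otherwise its previous output stands. Its *work* on $f$ is the time it spends before requesting $f(\mathrm{conv}(\mathbf M,f))$. Let $\mathbf{Work}_b[\alpha]$ consist of the classes $\mathbf{Fex}_b$-identified by an on-line machine with work $O(\|f\|^\alpha)$.

**Corollary 19** *Let $\alpha>1$ and $d<b$. The inclusion $\mathbf{Work}_b[\alpha]\subseteq\mathbf{Work}_d[\beta]$ holds if $\beta>\alpha^{1+1/d}$, and fails if $\beta<\alpha^{1+1/d}$.*

Proof. In the first case, choose rationals $\alpha'>\alpha$ and $\beta'$ with $(\alpha')^{1+1/d}\le\beta'<\beta$. Let $\mathbf M$ witness $\mathcal S\in\mathbf{Work}_b[\alpha]$. Let $\mathbf M_1(f[s])$ be the last conjecture that $\mathbf M$ completes on $f$ within running time $s$, or ? if there is none. Then $\mathbf M_1$ has the same final programs as $\mathbf M$, and its convergence point is at most the work of $\mathbf M$. So it witnesses $\mathcal S\in\mathbf{Conv}_b[n^{\alpha'}]$. Theorem 8 yields a machine $\mathbf M'$ witnessing $\mathcal S\in\mathbf{Conv}_d[n^{\beta'}]$.

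On its first $s$ input bits, $\mathbf M'$ handles written conjectures of total length at most $s$. A trie detects the new ones and assigns them serial numbers for later comparisons. Each written conjecture needs to be copied at most once, and the checkpoints cost $(\log s)^{O(1)}$ per input bit. So these $s$ bits are processed in time $s(\log s)^{O(1)}$, and the work of $\mathbf M'$ is $O(\|f\|^\beta)$.

In the second case, choose rationals with $1<\alpha'<\alpha$ and $\max(\alpha',\beta)<\beta'<(\alpha')^{1+1/d}$. Take $\mathcal S$ and $\mathbf M$ from Theorem 11, with $t(n)=\lfloor n^{\alpha'}\rfloor$, $T(n)=\lfloor n^{\beta'}\rfloor$, $k=d$, $p=1$ and $a=0$. Work is at least the convergence point, so $\mathcal S\notin\mathbf{Work}_d[\beta]$.

The machine $\mathbf M$ can find $\ell_e$ by testing one candidate per bit of $u$, each in polylogarithmic time. On $f\in\mathcal S$ it writes a bounded number of conjectures up to its convergence point, each only a constant longer than the header. So its work is $O(\|f\|^\alpha)$. ∎

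## 4 Stabilizing Time for Vacillatory Function Identification

Define $\mathbf{Stab}_b[t]$ as $\mathbf{Conv}^0_b[t]$ was defined, with stab in place of conv. A final program may now make its first appearance arbitrarily late at no charge. We use the program-length form (Chaitin (1987)) of the busy beaver function of Radó (1962):

$$B^A(n)=\max\{\varphi^A_z(0): |z|\le n\text{ and }\varphi^A_z(0)\text{ is defined}\},$$

where $\max\emptyset=0$. We extend Definition 7(1) to all nondecreasing functions. No $A$-recursive $T$ satisfies $T\succeq B^A$.

**Theorem 20** *Let $t$ be strictly increasing and recursive, with $t(n)\ge2n$. Let $T$ be any nondecreasing function.*

*(a) For finite $b>d$, $\mathbf{Stab}_b[t]\subseteq\mathbf{Stab}_d[T]$ iff $T\succeq B^\emptyset$.*

*(b) $\mathbf{Stab}_*[t]\subseteq\mathbf{Stab}_d[T]$ iff $T\succeq B^K$.*

Put $A=\emptyset$ if $b$ is finite, and $A=K$ if $b=*$. The theorem follows from two lemmas. The first uses the amalgamation technique of Case and Smith (1983).

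**Lemma 21** $\mathbf{Stab}_b[t]\subseteq\mathbf{Stab}_1[B^A]$.

Proof. Let $\mathbf M$ and $c$ witness $\mathcal S\in\mathbf{Stab}_b[t]$. The machine $\mathbf M'$ keeps a set $D$ of programs, initially empty, and outputs ? as long as $\mathbf M$ does. At any later time $s$ it acts as follows.

1. If some member of $D$ converges within $s$ steps, on some $x<s$, to a value other than $f(x)$, it empties $D$.
2. It adds $\mathbf M(f[s])$ to $D$.
3. It outputs a program, depending only on $D$, which runs the members of $D$ in parallel and returns the first value found.

Let $f\in\mathcal S$. From the stabilizing point of $\mathbf M$ on, only final programs are added. So $D$ is emptied at most once more. It therefore changes only finitely often after that point, and at most $2b+1$ times if $b$ is finite. Its limit contains a program for $f$ and no program that converges to a wrong value. Hence $\mathbf M'$ **Ex**-identifies $f$.

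Let $z$ be a shortest program for $f$. If $b$ is finite, let $j\le2b+1$ be the number of changes of $D$ after time $t(|z|+c)$. From $z$ and $j$ we can compute a time by which all changes have occurred. If $b=*$, we can compute such a time from $z$ with oracle $K$. In either case (D), relativized to $A$, gives $\mathrm{stab}(\mathbf M',f)\le B^A(\|f\|+O(1))$. ∎

**Lemma 22** *If $d<b$ and $\mathbf{Stab}_b[2n]\subseteq\mathbf{Stab}_d[T]$, then $T\succeq B^A$.*

Proof. There are uniformly r.e. sets $V_z$ such that, whenever $\varphi_z^A(0)$ is defined, $V_z$ is finite and contains it. For $A=\emptyset$, let $V_z$ contain only this value. For $A=K$, collect the values obtained by running $z$ on input 0 for $s$ steps with the stage $s$ approximation to $K$, for all $s$.

In this proof, $\mathbf L_e$ runs through an effective list of deterministic algorithms. A *header* is a string $H=1^e0\bar z$, where $\bar z$ is a self-delimiting code for $z$ of length $|z|+O(\log(|z|+2))$. The programs $P(\tau)$ used below are computable from the string $\tau$; their behavior is specified after the construction.

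*The learner.* After reading a header $H$, the machine $\mathbf M$ starts a list with the single entry $P(H)$. It always outputs the current entry of the list. It parses the rest of its input as a sequence of instructions:

- $00$: do nothing.
- $01$: move cyclically to the next entry.
- $1v$, where $|v|$ is the length of the input up to and including this 1: append $P(\tau)$ to the list and move to it, where $\tau$ is the input through the end of $v$.

Let $\mathcal S$ consist of all $f$ which $\mathbf M$ $\mathbf{Fex}_b$-identifies with $\mathrm{stab}(\mathbf M,f)\le2\|f\|+2$. Then $\mathcal S\in\mathbf{Stab}_b[2n]$.

*The construction for $H=1^e0\bar z$.* Start with $\gamma=H$ and repeat the following forever.

> Append $01$ to $\gamma$, and perform one step in the enumeration of $V_z$. If a new number $y$ appears, append copies of $00$ until $|\gamma|\ge y$, and then carry out $d$ *challenges* in succession.

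A challenge is the following procedure.

> Let $m=|\gamma|+1$, and let $O$ consist of ? and the outputs of $\mathbf L_e$ on the initial segments of $\gamma$. Search for $v\in\{0,1\}^m$ and $j$ with $\mathbf L_e(\gamma1v0^{2j})\notin O$, trying only $j\le J$ in the first $J$ steps. If the search succeeds at step $J$, replace $\gamma$ by $\gamma1v0^{2J}$.

Let $f_H$ be the union of all values of $\gamma$. The program $P(H)$ computes $f_H$.

For a longer string $\tau$ with header $H$, the program $P(\tau)$ runs the construction until it reaches a challenge in which $\tau$ is one of the strings $\gamma1v$. On argument $x$, it then returns the $x$-th bit of $\tau000\cdots$ if the search does not succeed within $x$ steps, and returns $f_H(x)$ otherwise.

So, if the search never succeeds, every $P(\gamma1v)$ computes $\gamma1v000\cdots$. If it succeeds with $v$, then $P(\gamma1v)$ computes $f_H$, because of the padding $0^{2J}$.

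*Verification.* Let $\mathbf L_e$ and $c$ witness $\mathcal S\in\mathbf{Stab}_d[T]$, and consider headers with this $e$.

First, every search succeeds. Otherwise $\mathbf M$ converges by time $2m$ to a correct program on each of the $2^m$ functions $\gamma1v000\cdots$. More than $2^{m-1}$ of these functions have $\|f\|\ge m-1$, and so belong to $\mathcal S$. For each of them, $O$ must contain a correct program. But $O$ contains at most $m\le2^{m-1}$ programs.

Now let $n$ be large, and let $z$ be a shortest string with $\varphi^A_z(0)=B^A(n)$. Then $|z|\le n$, and $|z|\to\infty$ with $n$. Put $H=1^e0\bar z$ and $f=f_H$. This function is total, and $\|f\|\le n+c_1$, where $c_1$ depends only on $e$.

On $f$, the list of $\mathbf M$ ends with $1+d\cdot\mathrm{card}(V_z)$ entries. This number is finite, and it is $d+1\le b$ when $A=\emptyset$. Every entry computes $f$. Every entry is also final, because $f$ ends in $010101\cdots$. Hence $\mathrm{stab}(\mathbf M,f)=|H|$.

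Since $z$ can be read from $f$, the minimality of $z$ and (D) give $|z|\le\|f\|+O(1)$. For large $n$ it follows that $|H|\le2\|f\|$. Thus $f\in\mathcal S$.

Consider the $d$ challenges for $y=B^A(n)$. The output of $\mathbf L_e$ on $\gamma$ just before them and the $d$ outputs found by them are pairwise distinct. All occur on $f$ at times $\ge y$, and at least one is not final. Therefore

$$B^A(n)<\mathrm{stab}(\mathbf L_e,f)\le T(n+c_1+c).$$

This holds for all large $n$. By monotonicity, a larger constant covers all $n$. ∎

The non-recursive cost requires long final programs. The following proposition complements Theorem 48 of Case, Jain and Sharma (1995) on nearly minimal programs. Under a recursive bound on the stabilizing point, vacillation can be removed with no increase in program size.

**Proposition 23** *Let $t$ be strictly increasing and recursive. Suppose that $\mathbf M$ $\mathbf{Fex}_*$-identifies each $f\in\mathcal S$, with $\mathrm{stab}(\mathbf M,f)\le t(\|f\|)$ and with final programs of length at most $g(\|f\|)$. Then some machine converges on each $f\in\mathcal S$, by time $t(g(\|f\|))$, to one of these programs.*

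Proof. At time $t(m)$, copy the output of $\mathbf M$ if it is a program of length at least $m$. Make no other changes. For $m\ge\|f\|$, the output examined is final. It is copied when $m=\|f\|$, and is never copied when $m>g(\|f\|)$. ∎

## 5 Future Work

Theorem 15 allows randomness only in the simulating machine. It would be interesting to classify the inclusions when both machines are probabilistic. Proposition 23 suggests a three-way tradeoff among program size, stabilizing point and number of final programs, whose exact form we have not determined. Finally, the final programs in Theorem 11 carry out exhaustive searches. We do not know how much of the gap remains when final programs must run within a prescribed polynomial time bound.
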